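\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cp}{\mathrm{cp}}
\newcommand{\Dimz}{\mathrm{Dim}_\zeta}
\newcommand{\dimz}{\mathrm{dim}_\zeta}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{\bf Zeta-Dimension and Waring's Problem\\ for Multiplicative Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
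A set $A$ of positive integers is {\em multiplicative} if its characteristic
function is multiplicative, that is, if
\[\zeta_A(s)=\sum_{n\in A}n^{-s}\]
has an Euler product. Examples are the $k$th powers and the integers composed
of primes from an arbitrary given set.

We prove that a multiplicative set is an additive basis of finite order if and
only if its lower zeta-dimension is positive, that is, if and only if for some
$\alpha>0$ it has at least $x^\alpha$ elements up to $x$ for all large $x$.
This extends Hilbert's solution of Waring's problem, and it requires no further
hypothesis on how the set is distributed. We also prove a zero-one law: the
zeta-dimensions of the iterated sumsets of a multiplicative set are either all
$0$ or eventually $1$. The main tool is a Weyl inequality for products of
independent, pairwise coprime random integers of comparable size, none of which
is likely to have any given large divisor.
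\end{abstract}

\section{Introduction}

A set of positive integers is an {\em additive basis} if every positive integer
is a sum of a bounded number of its elements. Classical number theory knows two
quite different reasons for a set to be a basis. One is size. Schnirelmann
proved that every set that contains $1$ and has positive lower density is a
basis, however irregular it may be (see \cite{Khin}). The other is structure.
Hilbert \cite{Hilb} proved that the $k$th powers are a basis, although only
$x^{1/k}$ of them lie below $x$.

The size of such thin sets is measured by their {\em zeta-dimension}, the
abscissa of convergence of $\zeta_A(s)=\sum_{n\in A}n^{-s}$, and by its dual,
the {\em lower zeta-dimension}. Doty, Gu, Lutz, Mayordomo, and Moser
\cite{DGLMM} developed these quantities as discrete fractal dimensions. They
showed that the zeta-dimension of a sumset can take any value that the trivial
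bounds allow. They then asked whether a zero-one law might nevertheless hold
for a structured class of sets, namely, those defined by McKenzie-Wagner
circuits.

We do not treat circuits here. We prove a zero-one law for another class, one
that the definition of zeta-dimension itself suggests: the {\em multiplicative}
sets, for which $\zeta_A$ has an Euler product. Within this class, dimension can
take the place of density in Schnirelmann's theorem.
\begin{quote}
{\em A multiplicative set is an additive basis if and only if its lower
zeta-dimension is positive.}
\end{quote}
Hilbert's theorem is the case $\zeta_A(s)=\zeta(ks)$. For another case, take any
set of primes with at least $x^{1/100}$ members up to $x$ for all large $x$. The
squarefree integers composed of these primes are a basis, even if the primes
have been chosen to cluster in short intervals or in a few residue classes.

The order of the basis cannot be bounded in terms of the dimension alone, but
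much else can. For each $\alpha>0$ there is an $h$ such that the $h$-fold sumset
of a multiplicative set $A$ has zeta-dimension $1$ when the zeta-dimension of
$A$ exceeds $\alpha$, and has positive lower density when the lower
zeta-dimension of $A$ exceeds $\alpha$. In the latter case, if $A$ is also
closed under multiplication, the sumset contains an infinite arithmetic
progression.

The earlier work that we know on sums of thin multiplicative sets concerns
particular sets and uses information about their distribution. The circle method
handles the $k$th powers \cite{Vaug} and their subsets of sufficiently large
relative density \cite{Salm}. Harper \cite{Harp} treated the integers up to $x$
with no prime factor above $(\log x)^C$, for large $C$, and Drappeau and Shao
\cite{DrSh} treated their powers; see \cite{HMS} for recent work on such
integers. Elsholtz \cite{Elsh} studied the inverse question of whether a set
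defined by its prime factors can be a sumset. The closest analog of our
criterion is due to Bell, Hare, and Shallit \cite{BHS}, who determined which
automatic sets are bases. Our methods are closest to the sum-product approach to
exponential sums, developed by Bourgain, Glibichuk, and Konyagin \cite{BGK} for
prime moduli and by Bourgain for arbitrary moduli \cite{Bour08} and for the real
line \cite{Bour10}.

Section \ref{sec:mult} extracts from the Euler product a large supply of
independent random factors. Section \ref{sec:ring} proves a discrete analog of
the theorem that proper Borel subrings of $\R$ have dimension $0$, and deduces
an estimate for products modulo an arbitrary integer. Section \ref{sec:exp}
turns this into a Weyl inequality by using the factors themselves as moduli. The
resulting bound treats major and minor arcs together and loses no logarithms.
Section \ref{sec:basis} gives the main theorems, with examples showing that
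their hypotheses are needed. The last step, from a mean value estimate to a
basis by way of Schnirelmann's theorem, is the one in Linnik's solution of
Waring's problem \cite{Khin}. Proofs appear in the appendices.

Logarithms are to base $2$. We write $\Z_q=\Z/q\Z$ and $e(t)=e^{2\pi it}$, and
$\norm{t}$ is the distance from $t$ to $\Z$. The number of divisors of $q$ is
$\tau(q)=q^{o(1)}$. For a random integer $X$ we put
\[\widehat X(\theta)=\E\,e(\theta X),\qquad \cp(X)=\sum_x\Pr[X=x]^2,\]
and we use the same notation in $\Z_q$ when $q\theta\in\Z$. ``For large $M$''
means for all integers $M$ above a bound that depends only on the parameters
named before $M$.

\section{Zeta-Dimension of Multiplicative Sets}\label{sec:mult}

For nonempty $A\subseteq\Z^+$, let $A_{[1,x]}=A\cap[1,x]$. By a theorem of Cahen
(see \cite{DGLMM}), the zeta-dimension of $A$ is given by the first of the
formulas
\[\Dimz(A)=\limsup_{x\to\infty}\frac{\log|A_{[1,x]}|}{\log x},\qquad
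\dimz(A)=\liminf_{x\to\infty}\frac{\log|A_{[1,x]}|}{\log x}.\]
The second defines the lower zeta-dimension. We write $\Sigma_hA$ for the set of
sums of exactly $h$ elements of $A$, repetitions allowed, and reserve $tA$ for
the dilate $\{ta\mid a\in A\}$. The inequality
$|(\Sigma_hA)_{[1,x]}|\le|A_{[1,x]}|^h$ gives the following.

\begin{observation}\label{ob:count}
$\Dimz(\Sigma_hA)\le h\,\Dimz(A)$ and $\dimz(\Sigma_hA)\le h\,\dimz(A)$. Every
additive basis has positive lower zeta-dimension.
\end{observation}

\begin{definition}
A set $A\subseteq\Z^+$ is {\em multiplicative} if $1\in A$ and, for all coprime
$m$ and $n$, we have $mn\in A$ exactly when both $m\in A$ and $n\in A$.
Equivalently, for $s>1$,
\[\zeta_A(s)=\prod_{p\text{ prime}}\Bigl(1+\sum_{j\ge1,\ p^j\in A}p^{-js}\Bigr).\]
\end{definition}

Thus a multiplicative set is specified by an arbitrary set of prime powers. It
need not be closed under multiplication, as the squarefree integers show. We
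will produce random elements of such a set by multiplying together one random
element from each of many small blocks.

\begin{definition}
Let $\gamma\in(0,1]$. A $\gamma$-{\em system} is a family $\cB$ of disjoint,
nonempty, finite sets of integers greater than $1$, called {\em blocks}, such
that
\begin{enumerate}
\item distinct elements of $\bigcup\cB$ are coprime;
\item $|B|\ge(\max B)^\gamma$ for each $B\in\cB$; and
\item $\prod_{B\in\cB}(\max B/\min B)\le2$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lm:blocks}
For all $\alpha\in(0,1]$ and $K\ge1$ there is an $x_1$ with the following
property. For every multiplicative set $A$ there is an $(\alpha/8)$-system of
subsets of $A$ such that, whenever $x\ge x_1$ and $|A_{[1,x]}|\ge x^\alpha$, at
least $K\log(2x)$ blocks are contained in $[1,2x]$.
\end{lemma}

Note that $K$ can be increased without changing the exponent $\alpha/8$.

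\section{Zeta-Dimension and Rings}\label{sec:ring}

Edgar and Miller \cite{EdMi} and Bourgain \cite{Bour03} proved that a Borel
subring of $\R$ with positive Hausdorff dimension is all of $\R$. We need a
discrete analog at a single scale. For a subset $B$ of a commutative ring, let
$\gen{B}_k$ be the set of all sums of at most $k$ terms $\pm b_1\cdots b_j$,
where $1\le j\le k$ and each $b_i\in B$. The empty sum $0$ is included.

\begin{theorem}\label{th:ap}
For each $\alpha\in(0,1]$ there is a $k$ such that the following holds for large
$M$. If $B\subseteq\Q$ lies in an $M$-term arithmetic progression and
$|B|\ge M^\alpha$, then $\gen{B}_k$ contains $\{0,u,2u,\dots,Mu\}$ for some
$u\ne0$.
\end{theorem}

The proof adapts the projection and elimination argument of \cite{EdMi}. For
bounded generation results in finite fields and $p$-adic rings, see
\cite{BKT,Sale}.

\begin{corollary}\label{co:ideal}
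For each $\alpha\in(0,1]$ there is a $C\in\Z^+$ such that, for each $J\in\Z^+$,
there is a $k$ for which the following holds for large $M$. Let $q\le M^J$, let
$F\subseteq\{1,\dots,M\}$ with $|F|\ge M^\alpha$, and let $a\in\{1,\dots,M\}$ be
coprime to $q$. Then, in $\Z_q$, the set $\gen{a^{-1}F}_k$ contains $D\Z_q$ for
some positive integer $D\le M^C$.
\end{corollary}

The flattening method of \cite{BKT,BGK} converts this into a bound on Fourier
coefficients.

\begin{theorem}\label{th:modq}
For each $\alpha\in(0,1]$ there is a $C\in\Z^+$ such that, for each $J\in\Z^+$,
there are $k,h\in\Z^+$ for which the following holds for large $M$. Let
$q\le M^J$. Let $X_1,\dots,X_k$ be independent random integers in $[1,M]$ that
are always coprime to $q$ and take no value with probability greater than
$M^{-\alpha}$. Then $X=X_1\cdots X_k$ satisfies
\[\sum_{\xi=0}^{q-1}|\widehat X(\theta+\xi/q)|^{2h}\le M^C\]
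for all $\theta\in\R$.
\end{theorem}

This is an estimate of the same kind as those of Bourgain \cite{Bour08}. We give
a full proof of the form that we need, in which $C$ does not depend on $J$.

\section{Zeta-Dimension and Exponential Sums}\label{sec:exp}

Borrowing a term from the theory of set systems \cite{FKNP}, we call a random
positive integer $X$ $\gamma$-{\em spread} if $\Pr[g\text{ divides }X]\le
g^{-\gamma}$ for all $g\in\Z^+$. In this case
\begin{equation}\label{eq:gcd}
\Pr[\gcd(X,q)\ge G]\le\tau(q)G^{-\gamma}
\end{equation}
for all $q\in\Z^+$ and $G\ge1$. Random integers $X_1,\dots,X_k$ are
{\em coprime} if, for $i\ne j$, every possible value of $X_i$ is coprime to
every possible value of $X_j$. A product of independent, coprime,
$\gamma$-spread random integers is $\gamma$-spread, because its factors use
disjoint sets of primes.

\begin{theorem}[Weyl inequality for products]\label{th:weyl}
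For each $\gamma\in(0,1]$ there are $k\in\Z^+$ and $\delta>0$ such that the
following holds for large $M$, with $R=M^k$. Let $X_1,\dots,X_{2k}$ be
independent, coprime, $\gamma$-spread random integers in $[M^{0.99},M]$. If
$\norm{n\theta}\ge R^{-4/3}$ for all integers $1\le n\le R^{2/3}$, then
\[|\E\,e(\theta X_1\cdots X_{2k})|\le R^{-\delta}.\]
\end{theorem}

The idea is to multiply the factors in $J$ at a time and to apply Theorem
\ref{th:modq} with a value of the new factor as the modulus. Each step shrinks
the set on which the Fourier transform is large by almost the size of the new
factor, since the loss $M^{C}$ is negligible when $J$ is large. This gives a
mean value estimate, and Vinogradov's bilinear method (see \cite{Vaug}) does the
rest.

We next use the inequality at all scales at once. For a finite $\gamma$-system
$\cB$, choose one element uniformly and independently from each block, and let
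$X_\cB$ be the product. Put $N=N_\cB=\prod_{B\in\cB}\max B$, so that
$N/2\le X_\cB\le N$. Each factor is $\gamma$-spread, because an integer $g>1$
divides at most one element of $B$, and none if $g>\max B$. The {\em height} of
$\theta\in\R$ is
\[H(\theta)=\min_{q\in\Z^+}\max\{q,\,N\norm{q\theta}\}.\]
By Dirichlet's approximation theorem, $H(\theta)\le\sqrt N$.

\begin{definition}
A finite $\gamma$-system $\cB$ is $(\epsilon,T)$-{\em graded} if
\[\prod_{B\in\cB,\ \max B\le H^\epsilon}\max B\ \ge\ H^{8/5}
\qquad\text{whenever }T\le H\le\sqrt{N_\cB}.\]
\end{definition}

\begin{theorem}\label{th:graded}
For each $\gamma\in(0,1]$ there are $\epsilon,\delta\in(0,1)$ and
$h,T_0\in\Z^+$ with the following property. Let $T\ge T_0$ be an integer, let
$\cB$ be an $(\epsilon,T)$-graded finite $\gamma$-system, and let $N=N_\cB$. Let
$p(n)$ be the probability that $h$ independent copies of $X_\cB$ have sum $n$.
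Then
\begin{enumerate}
\item $|\widehat{X_\cB}(\theta)|\le H(\theta)^{-\delta}$ whenever
$H(\theta)\ge T$;
\item $p(n)\le3T^2/N$ for all $n$; and
\item $|p(n)-p(n')|\le45/(TN)$ whenever $n\equiv n'\pmod{T!}$ and
$|n-n'|\le N/T^4$.
\end{enumerate}
\end{theorem}

\section{Zeta-Dimension and Additive Bases}\label{sec:basis}

We now state the main results.

\begin{theorem}\label{th:main}
For each $\alpha\in(0,1)$ there is an $h\in\Z^+$ such that every multiplicative
set $A$ has the following properties.
\begin{enumerate}
\item If $\Dimz(A)>\alpha$, then $\Dimz(\Sigma_hA)=1$.
\item If $\dimz(A)>\alpha$, then $\Sigma_hA$ has positive lower density.
\item If $\dimz(A)>\alpha$ and $A$ is closed under multiplication, then
$\Sigma_hA$ contains an infinite arithmetic progression.
\end{enumerate}
\end{theorem}

\begin{theorem}[Waring's problem for multiplicative sets]\label{th:basis}
A multiplicative set $A$ is an additive basis if and only if $\dimz(A)>0$.
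Moreover, if $\alpha>0$ and $|A_{[1,x]}|\ge x^\alpha$ for all $x\ge x_0$, then
the number of summands needed is bounded in terms of $\alpha$ and $x_0$.
\end{theorem}

Theorem \ref{th:main} and Observation \ref{ob:count} yield the following.

\begin{corollary}[zero-one law]\label{co:01}
If $A$ is multiplicative, then each of the sequences $\Dimz(\Sigma_hA)$ and
$\dimz(\Sigma_hA)$, $h=1,2,\dots$, is either identically $0$ or eventually $1$.
\end{corollary}

\begin{example}
Let $P$ be any set of primes with $\dimz(P)>0$, and assign to each $p\in P$ an
arbitrary exponent $k_p\in\{1,\dots,k\}$. The products of distinct numbers
$p^{k_p}$, including the empty product, form a multiplicative set of lower
zeta-dimension at least $\dimz(P)/k$. They are therefore an additive basis.
\end{example}

The next three examples mark the limits of these results.

\begin{example}
The integers whose prime factors are all congruent to $1$ modulo $q$ form a
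multiplicative set of lower zeta-dimension $1$, and $q-1$ of them are needed to
represent $q-1$. Hence the bound in Theorem \ref{th:basis} must depend on $x_0$.
\end{example}

\begin{example}
Closure under multiplication cannot replace the Euler product. The set
\[S=\{2^bm\mid b\ge0,\ 1\le m\le2^b\}\]
contains $1$, is closed under multiplication, and has $\dimz(S)=\Dimz(S)=1/2$.
Let $\ell$ be a multiple of $2^{2h+1}$. The nonzero binary digits of $2^bm$ lie
in positions $[b,2b]$, so they meet at most two of the ranges
$[\ell2^{-j-1},\ell2^{-j})$, $0\le j\le2h$. Any $h$ summands thus miss a common
range, and there the digits of their sum record only a carry smaller than $h$.
So $\Sigma_hS$ has at most $(2h+1)h\,2^{\ell(1-2^{-2h-1})}$ elements below
$2^\ell$. It follows that $\Dimz(\Sigma_hS)<1$ for every $h$, and that $S$ is
not a basis.
\end{example}

\begin{example}
Part 3 of Theorem \ref{th:main} fails without its closure hypothesis. Fix $h$.
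For each $j\ge j_0$, choose $\lceil2^{j/10}\rceil$ primes in
$[2^j,2^j+2^{2j/3}]$, which is possible for large $j_0$ by Ingham's theorem
\cite{Ingh}. Their squarefree products form a multiplicative set $A$ with
$\dimz(A)\ge1/10$. If $j_0$ is large enough, each element of $A$ lies in an
interval $[2^i,(1+2^{-h-1})2^i]$. A sum of $h$ powers of $2$ that is less than
$2^\ell$ is at most $(1-2^{-h})2^\ell$. Hence $\Sigma_hA$ misses every interval
$[(1-2^{-h-1})2^\ell,2^\ell)$.
\end{example}

One quantitative problem remains. Observation \ref{ob:count} shows that the
number $h$ in Theorem \ref{th:main} must grow at least like $1/\alpha$, and our
proof gives a far larger value. For the $k$th powers, $O(k\log k)$ summands
represent every large integer \cite{Vaug}. Can $h$ be bounded by a polynomial in
$1/\alpha$ for all multiplicative sets?

\newpage
\appendix

\section{Appendix -- Zeta-Dimension of Multiplicative Sets}

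\begin{proof}[Proof of Lemma \ref{lm:blocks}]
Let $\gamma=\alpha/8$ and $s=\alpha/2$. For each prime that has a power greater
than $1$ in $A$, take the least such power, and let $W$ be the set of these
powers. If $|A_{[1,x]}|\ge x^\alpha$, then Rankin's trick gives
\[x^\alpha\le x^s\sum_{a\in A_{[1,x]}}a^{-s}
\le x^s\prod_{w\in W_{[1,x]}}\Bigl(1+\frac{w^{-s}}{1-2^{-s}}\Bigr).\]
Hence, with $c>0$ depending only on $\alpha$,
\begin{equation}\label{eq:rankin}
\sum_{w\in W_{[1,x]}}w^{-s}\ge c\log x.
\end{equation}

In the rest of the proof, $y$ ranges over the powers $2,4,8,\dots$. Let
$n_y=|W\cap(y/2,y]|$ and $m=\lceil y^\gamma\rceil$. Cut $(y/2,y]$ into $m$
intervals whose endpoints have ratio $2^{1/m}$. One of them holds at least
$n_y/m$ elements of $W$. From it take $b_y=\lfloor n_y/m^2\rfloor$ disjoint
blocks, each consisting of $m$ consecutive elements of $W$. Their ratios
$\max B/\min B$ have product at most $2^{1/m}$. Also
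$n_y\le4y^{2\gamma}(b_y+1)$, so
\begin{equation}\label{eq:dyadic}
\sum_{w\in W\cap(y/2,y]}w^{-s}\le2n_yy^{-4\gamma}\le8y^{-2\gamma}(b_y+1).
\end{equation}

Choose $y_0$ so that $\sum_{y\ge y_0}y^{-\gamma}\le1$ and
$cy_0^{2\gamma}\ge32K$. The blocks with $y\ge y_0$ form a $\gamma$-system. By
\eqref{eq:rankin} and \eqref{eq:dyadic},
\[c\log x\le y_0+8+8y_0^{-2\gamma}\sum_{y_0\le y\le2x}b_y.\]
If $x\ge2$ and $c\log x\ge2(y_0+8)$, then the last sum is at least
$2K\log x\ge K\log(2x)$.
\end{proof}

\section{Appendix -- Zeta-Dimension and Rings}

Sums and products of two elements of $\gen B_k$ lie in $\gen B_{2k^2}$. We use
this without comment. In particular, expanding integers in base $\ell\ge2$ shows
that
\begin{equation}\label{eq:power}
u\{0,\dots,\ell\}\subseteq\gen B_k\quad\Longrightarrow\quad
u^j\{0,\dots,\ell^j-1\}\subseteq\gen B_{k'},
\end{equation}
where $k'$ depends only on $j$ and $k$.

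\begin{proof}[Proof of Theorem \ref{th:ap}]
Constants implied by $O(\cdot)$ depend only on $\alpha$.

{\em Step 1: rescaling.} Among the nonempty subprogressions $P$ of the given
progression, choose one that maximizes $|B\cap P|/|P|^{\alpha/2}$, and let
$L=|P|$. Then $L\ge|B\cap P|\ge M^{\alpha/2}$. An affine map takes $P$ to
$\{1,\dots,L\}$ and $B\cap P$ to a set $F$. By maximality, every finite
progression $P'\subseteq\Z$ satisfies
\begin{equation}\label{eq:frost}
|F\cap P'|\le(|P'|/L)^{\alpha/2}|F|.
\end{equation}

{\em Step 2: a dense projection.} Let $m=\lceil6/\alpha\rceil$. Choose
$x,x'\in F^m$ and $t\in\{1,\dots,L\}^m$ uniformly and independently, and let
$b=x-x'$. By \eqref{eq:frost}, $\Pr[b=0]\le L^{-3}$.

Fix $b\ne0$, let $g=\gcd(b_1,\dots,b_m)$, and write $\max_i|b_i|=gs$. Say that
$|b_1|=gs$. The equation $t\cdot b=0$ requires
$\sum_{i\ge2}t_ib_i\equiv0\pmod{gs}$, which holds for a fraction $1/s$ of all
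tuples of residues. Since $gs\le L$, each $t_i$ takes each residue with
probability at most $2/(gs)$. Finally, $t_2,\dots,t_m$ determine $t_1$. Thus
$\Pr_t[t\cdot b=0]\le2^m/(sL)$.

If $S\le s<2S$, then $g\le L/S$. For a given $g$, each $x_i$ then lies in a
progression of at most $4S$ terms determined by $x_i'$. So \eqref{eq:frost}
bounds the probability that $S\le s<2S$ by $(L/S)(4S/L)^3$. Summing over
$S=1,2,4,\ldots\le L$, we get
\[\Pr[t\cdot b=0]\le L^{-3}+\sum_S2^{m+6}SL^{-3}\le2^{m+8}L^{-2}.\]
Fix a $t$ for which this bound holds. By the Cauchy-Schwarz inequality, the set
$E=t_1F+\dots+t_mF\subseteq[1,mL^2]$ has at least $2^{-m-8}L^2$ elements.

{\em Step 3: a progression in the projection.} Divide $E-E$ by its greatest
common divisor to get a set $G$, and let $\ell=\max G$. For large $M$ we have
$L\le|E|-1\le\ell\le mL^2$. The image of $G$ in $\Z_\ell$ is a symmetric
generating set that contains $0$ and has density at least $c=2^{-m-9}/m$. Along
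a shortest path in its Cayley graph, the neighborhoods of every third vertex are
disjoint, so the diameter is at most $3/c$. Since $\pm\ell\in G$, every integer
in $[0,\ell]$ is a sum of $O(1)$ elements of $G$. Undoing the affine map, we
obtain $v\ne0$ and $R=\gen B_{O(1)}$ with
\begin{equation}\label{eq:proj}
v\{0,\dots,\ell\}\subseteq t_1R+\dots+t_mR.
\end{equation}

{\em Step 4: elimination.} Suppose that $\sum_ic_it_i=0$ with $c_i\in R+R+R$ not
all zero. Then $m\ge2$, and we may assume that $c_m\ne0$. The identity
\[c_m\sum_{i\le m}t_ir_i=\sum_{i<m}t_i(c_mr_i-c_ir_m)\]
gives \eqref{eq:proj} with $m-1$ in place of $m$, with $c_mv$ in place of $v$,
and with a larger $R=\gen B_{O(1)}$.

After $O(1)$ such steps, no such relation exists. Write $iv=t\cdot\phi(i)$ with
$\phi(i)\in R^m$, for $0\le i\le\ell$. The absence of relations forces
$\phi(0)=0$ and $\phi(i+1)=\phi(i)+\phi(1)$. So a nonzero coordinate $u$ of
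$\phi(1)$ satisfies $u\{0,\dots,\ell\}\subseteq R$. Since $\ell\ge M^{\alpha/2}$,
the theorem follows from \eqref{eq:power} with $j=\lceil2/\alpha\rceil+1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:ideal}]
Apply Theorem \ref{th:ap} to $B=a^{-1}F\subseteq\Q$, and call its constant
$k_0$. Then $u=d/a^{k_0}$ for an integer $d$ with
$0<|d|\le k_0M^{k_0}\le M^{j_0}$, where $j_0=k_0+1$. Now reduce modulo $q$. The
ideal $u\Z_q=d\Z_q$ has index at most $M^{j_0}$, so
\[u^j\Z_q=u^j\{0,\dots,M^j-1\}+u^{j+1}\Z_q\qquad(j\ge j_0).\]
When $j\ge J$ the last term can be omitted. Hence \eqref{eq:power} gives
$d^{j_0}\Z_q=u^{j_0}\Z_q\subseteq\gen B_k$, with $k$ depending only on $\alpha$
and $J$. Take $D=|d|^{j_0}$ and $C=j_0^2$.
\end{proof}

The next proof uses four standard facts about nonempty finite subsets of an
abelian group \cite[Chapters 2 and 6]{TaVu}. Here $L\ge2$.
\begin{itemize}
\item {\em Ruzsa's triangle inequality.} $|U-W|\,|V|\le|U-V|\,|V-W|$.
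\item {\em Ruzsa's covering lemma.} If $|U-Z|\le L|Z|$, then at most $L$
translates of $Z-Z$ cover $U$.
\item {\em The Pl\"unnecke-Ruzsa inequality.} If $|Z-Z|\le L|Z|$, then
$|Z+Z-Z-Z-Z|\le L^5|Z|$.
\item {\em The Balog-Szemer\'edi-Gowers theorem.} Suppose that $|U|=|V|=n$ and
that $u-v=u'-v'$ has at least $n^3/L$ solutions with $u,u'\in U$ and
$v,v'\in V$. Then there are $U'\subseteq U$ and $V'\subseteq V$ of size at least
$L^{-c}n$ with $|U'-V'|\le L^cn$, where $c$ is absolute.
\end{itemize}

\begin{lemma}\label{lm:flat}
Let $\alpha\in(0,1]$, and let $C-2$ be the constant of Corollary \ref{co:ideal}
for $\alpha/2$. For each $J$ there is an $\epsilon>0$ such that the following
holds for large $M$. Let $q\le M^J$, and let $X$ satisfy the hypotheses on $X_i$
in Theorem \ref{th:modq}. Let $Y$ be an independent random element of $\Z_q$
with $\cp(Y)>M^C/q$ and
\begin{equation}\label{eq:coset}
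\Pr[Y\equiv y\ (\mathrm{mod}\ g)]\le M^{-\alpha}
\quad\text{for all $y$ and all divisors $g\ge M$ of $q$.}
\end{equation}
If $(X',Y')$ is an independent copy of $(X,Y)$, then
$\cp(XY-X'Y')\le M^{-\epsilon}\cp(Y)$.
\end{lemma}

\begin{proof}
Suppose not, and let $K=M^\epsilon$. We write $s\lesssim t$ if $s\le K^ct$ for a
constant $c$ that depends only on $\alpha$ and $J$. The number $\epsilon$ is
chosen small in terms of these constants. Let $\nu$ be the distribution of $Y$,
and let $\sigma=\norm\nu_2$, so that $\cp(Y)=\sigma^2$. A subscript $a$ on a
measure denotes its image under multiplication by $a$.

{\em Step 1: from measures to sets.} Let $\mu$ be the restriction of $\nu$ to
\[S=\{y\mid K^{-2}\sigma^2\le\nu(y)\le K^2\sigma^2\}.\]
The part of $\nu$ above this range has mass at most $K^{-2}$, and the part below
it has $\ell^2$ norm at most $\sigma/K$. By Young's inequality,
$\norm{\nu_a*\nu_{-b}-\mu_a*\mu_{-b}}_2\le4\sigma/K$ for all units $a$ and $b$.
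Our supposition and the triangle inequality give
$\E\norm{\nu_X*\nu_{-X'}}_2>K^{-1/2}\sigma$. So some value $b$ of $X'$ has
$\E\norm{\mu_X*\mu_{-b}}_2\ge K^{-1/2}\sigma/2$.

These norms never exceed $\sigma$. Hence the set $F_1$ of values $a$ of $X$ with
$\norm{\mu_a*\mu_{-b}}_2\ge K^{-1/2}\sigma/4$ has probability at least
$K^{-1/2}/4$, and $|F_1|\gtrsim M^\alpha$. For $a\in F_1$, the equation
$ay_1-by_2=ay_3-by_4$ has $\gtrsim\sigma^{-6}$ solutions in $S$. It has at most
$|S|^3$ solutions, and $|S|\le K^2\sigma^{-2}$, so
$\sigma^{-2}\lesssim|S|\lesssim\sigma^{-2}$.

{\em Step 2: an almost invariant set.} Write $U\sim V$ if
$|U|,|V|\gtrsim|S|$ and $|U-V|\lesssim|S|$. This relation is symmetric, is
preserved when both sets are multiplied by the same unit, and passes to subsets
of size $\gtrsim|S|$. By Ruzsa's triangle inequality, it is transitive along
chains of bounded length.

For each $a\in F_1$, the Balog-Szemer\'edi-Gowers theorem gives
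$S_a,T_a\subseteq S$ with $aS_a\sim bT_a$. Consequently $S_a\sim S_a$ and
$T_a\sim T_a$. Apply the Cauchy-Schwarz inequality to the subsets
$S_a\times T_a$ of $S\times S$. It yields $a_0\in F_1$ and $F\subseteq F_1$ with
$|F|\gtrsim M^\alpha$ such that $|S_a\cap S_{a_0}|\gtrsim|S|$ and
$|T_a\cap T_{a_0}|\gtrsim|S|$ for all $a\in F$. For such $a$ we have
$S_a\sim S_a\cap S_{a_0}\sim S_{a_0}$, and likewise $T_a\sim T_{a_0}$. With
$Z=S_{a_0}$, it follows that
\[aZ\sim aS_a\sim bT_a\sim bT_{a_0}\sim a_0Z.\]
Thus $Z\sim Z$, and $xZ\sim Z$ for all $x\in a_0^{-1}F$.

{\em Step 3: invariance under an ideal.} Let $V=Z-Z$. For $x\in\Z_q$, let $n(x)$
be the least number of translates of $V$ that cover $xV$. By the
Pl\"unnecke-Ruzsa inequality and the covering lemma, $\lesssim1$ translates of
$V$ cover $V+V$. Therefore
\[n(-x)=n(x),\qquad n(xy)\le n(x)n(y),\qquad n(x+y)\lesssim n(x)n(y).\]
For $x\in a_0^{-1}F$, the covering lemma covers $xZ$ by $\lesssim1$ translates
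of $V$, and $xV=xZ-xZ$, so $n(x)\lesssim1$. If $\epsilon$ is small, then
$|F|\ge M^{\alpha/2}$. Corollary \ref{co:ideal}, whose $k$ does not depend on
$\epsilon$, now gives $D\le M^{C-2}$ such that $n(x)\lesssim1$ for all
$x\in D\Z_q$. In particular, $|Z+xZ|\lesssim|Z|$ for all these $x$.

{\em Step 4: averaging over the ideal.} Choose $x\in D\Z_q$ and
$z_1,\dots,z_4\in Z$ uniformly and independently. By Step 3 and the
Cauchy-Schwarz inequality, the event $z_1-z_2=x(z_3-z_4)$ has probability
$\gtrsim1/|Z|$.

Condition on $z_3$ and $z_4$, and let $g=\gcd(z_3-z_4,q)$. If $g<M$, then
$x(z_3-z_4)$ is uniform on a subgroup of index at most $DM$, so the event has
conditional probability at most $DM/q$. In any case it has conditional
probability at most $1/|Z|$. The uniform distribution on $Z$ is pointwise
$\lesssim\nu$, so \eqref{eq:coset} gives
$\Pr[g\ge M]\lesssim\tau(q)M^{-\alpha}\le M^{-\alpha/2}$. Altogether,
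\[\frac1{|Z|}\lesssim\frac{DM}{q}+\frac{M^{-\alpha/2}}{|Z|}.\]
For small $\epsilon$ the last term can be absorbed, and then
$\sigma^2\lesssim1/|Z|\lesssim M^{C-1}/q$. For small $\epsilon$ this contradicts
$\cp(Y)>M^C/q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:modq}]
Take $C$ and $\epsilon$ from Lemma \ref{lm:flat}, and let
$k=\lceil J/\epsilon\rceil+1$ and $h=2^k$. In $\Z_q$, define $Y_0=1$ and
$Y_i=X_iY_{i-1}-X_i'Y_{i-1}'$, where primes denote independent copies.

The values of $X_1$ are distinct modulo any $g\ge M$, so $Y_1=X_1-X_1'$
satisfies \eqref{eq:coset}. The distribution of $Y_i$ is an average of images of
that of $Y_{i-1}$ under invertible affine maps. So all $Y_i$ with $i\ge1$
satisfy \eqref{eq:coset}, and $\cp(Y_i)$ is nonincreasing. If $\cp(Y_k)>M^C/q$,
then Lemma \ref{lm:flat} applies $k-1$ times and gives
$\cp(Y_k)\le M^{-J}\le1/q$, which is absurd. Hence $\cp(Y_k)\le M^C/q$.

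Let $f_i(\theta)=\E\,e(\theta X_1\cdots X_i)$. For $q\theta\in\Z$ we have
$\widehat{Y_1}(\theta)=|f_1(\theta)|^2$ and
$\widehat{Y_i}(\theta)=|\E\,\widehat{Y_{i-1}}(X_i\theta)|^2$. Induction and
Jensen's inequality give $\widehat{Y_i}(\theta)\ge|f_i(\theta)|^{2^i}$. By
Parseval's identity,
\[\sum_{\xi=0}^{q-1}|\widehat X(\xi/q)|^{2h}\le q\,\cp(Y_k)\le M^C.\]
Finally, $|\widehat X|^{2h}=\widehat W$ for a random integer $W$. The sum in the
theorem equals $q\,\E[e(\theta W)\mathbf 1_{q\mid W}]$, so it is largest at
$\theta=0$.
\end{proof}

\section{Appendix -- Zeta-Dimension and Exponential Sums}

\begin{lemma}\label{lm:mean}
For each $\gamma\in(0,1]$ there are $k,h\in\Z^+$ such that the following holds
for large $M$. If $V$ is a product of independent, coprime, $\gamma$-spread
random integers $X_1,\dots,X_k$ in $[M^{0.99},M]$, then
\[\int_0^1|\widehat V(\theta)|^{2h}\,d\theta\le2M^{-0.97k}.\]
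\end{lemma}

\begin{proof}
Each value $x$ of $X_i$ has probability at most $x^{-\gamma}\le M^{-\gamma/2}$.
Take $C$ from Theorem \ref{th:modq} with $\alpha=\gamma/2$, let $J=100(C+3)$,
and let $k_0$ and $h_0$ be the constants $k$ and $h$ that the theorem then
provides. Put $k=k_0+k_0J$ and $\eta=\min\{\gamma/2,1/(2h_0)\}$.

Let $V_0=X_1\cdots X_{k_0}$. Multiply the remaining factors in groups of $J$ to
obtain $U_1,\dots,U_{k_0}$, and let $V_j=V_0U_1\cdots U_j$. Define
\[\Lambda_j=\{\theta\in\R/\Z\mid|\widehat{V_j}(\theta)|\ge2^jM^{-\eta}\}.\]
Writing $\lambda$ for Lebesgue measure, we claim that
\begin{equation}\label{eq:shrink}
\lambda(\Lambda_j)\le M^{-0.98J}\lambda(\Lambda_{j-1})\qquad(1\le j\le k_0).
\end{equation}

Since $\widehat{V_j}(\theta)=\E\,\widehat{V_{j-1}}(U_j\theta)$, each
$\theta\in\Lambda_j$ has $\Pr[U_j\theta\in\Lambda_{j-1}]\ge M^{-\eta}\ge1/M$. By
Fubini's theorem, there is a possible value $q$ of $U_j$ for which
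\[\Gamma=\{\theta\in\Lambda_j\mid q\theta\in\Lambda_{j-1}\}\]
has measure at least $\lambda(\Lambda_j)/M$. Note that $M^{0.99J}\le q\le M^J$
and that the factors of $V_0$ are always coprime to $q$.

Let $U=U_1\cdots U_j$. By \eqref{eq:gcd},
$\Pr[\gcd(U,q)\ge M]\le\tau(q)M^{-\gamma}\le M^{-\eta}$. Since
$\widehat{V_j}(\theta)=\E\,\widehat{V_0}(U\theta)$, Jensen's inequality shows
that each $\theta\in\Lambda_j$ satisfies
\[\E\bigl[\mathbf 1_{\gcd(U,q)<M}\,|\widehat{V_0}(U\theta)|^{2h_0}\bigr]
\ge M^{-2h_0\eta}\ge1/M.\]
Sum the left-hand side over the $q$ points $\theta=\theta_0+\xi/q$, for any
$\theta_0$. The map $\xi\mapsto U\xi$ on $\Z_q$ is $\gcd(U,q)$-to-one, so the
sum is at most $M^{C+1}$ by Theorem \ref{th:modq}. Hence each fiber of the map
$\theta\mapsto q\theta$ contains at most $M^{C+2}$ points of $\Lambda_j$. It
follows that $\lambda(\Gamma)\le M^{C+2}\lambda(\Lambda_{j-1})/q$. As
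$C+3=0.01J$, this proves \eqref{eq:shrink}.

Thus $\lambda(\Lambda_{k_0})\le M^{-0.98Jk_0}\le M^{-0.97k}$. Outside
$\Lambda_{k_0}$ we have $|\widehat V|<2^{k_0}M^{-\eta}$, so the lemma holds with
$h=\lceil k/\eta\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:weyl}]
Take $k$ and $h$ from Lemma \ref{lm:mean}, and let $V=X_1\cdots X_k$ and
$V'=X_{k+1}\cdots X_{2k}$. Let $W$ be a sum of $h$ independent copies of $V$
minus $h$ further copies, and form $W'$ independently from $V'$ in the same way.
Then $\widehat W=|\widehat V|^{2h}$, $|W|\le hR$, and
$\cp(W)=\int_0^1|\widehat V|^{4h}\le2R^{-0.97}$, and likewise for $W'$. Two
applications of Jensen's inequality give
\begin{align*}
\E\,e(\theta WW')=\E|\widehat V(\theta W')|^{2h}
&\ge|\E\,e(\theta VW')|^{2h}\\
&=\bigl(\E|\widehat{V'}(\theta V)|^{2h}\bigr)^{2h}
\ge|\E\,e(\theta VV')|^{4h^2}.
\end{align*}

The large sieve inequality \cite{MoVa} states that
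$\sum_i|\sum_nc_ne(n\theta_i)|^2\le(L+\Delta^{-1})\sum_n|c_n|^2$ when $n$ ranges
over $L$ consecutive integers and the $\theta_i$ are $\Delta$-separated modulo
$1$. Cover $[-hR,hR]$ by $O(hR^{1/3})$ intervals of length $R^{2/3}$. As the
integer $w$ ranges over one of them, the points $w\theta$ are
$R^{-4/3}$-separated. By the Cauchy-Schwarz inequality and the large sieve,
\[|\E\,e(\theta WW')|^2\le\cp(W)\sum_{|w|\le hR}|\widehat{W'}(w\theta)|^2
=O(hR^{5/3})\,\cp(W)\,\cp(W')\le R^{-1/4}\]
for large $M$. The theorem follows with $\delta=1/(32h^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:graded}]
Let $k$ and $\delta_0$ be the constants of Theorem \ref{th:weyl}, let
$\epsilon=1/(300k)$, and let $T_0\ge3$ be large in terms of $\gamma$.

1. Let $H=H(\theta)\ge T$. A minimizing $q$ in the definition of $H(\theta)$
gives $\theta=r/q+\beta$ with $H=\max\{q,Nq|\beta|\}$. Here $\gcd(r,q)=1$, since
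cancelling a common factor would lower the maximum. Put
$M=\lfloor H^{4/(5k)}\rfloor$ and $R=M^k$. Then $R^{5/4}\le H\le2R^{5/4}$ and
$H^\epsilon\le M^{0.005}$.

From the blocks with $\max B\le H^\epsilon$, form $2k$ disjoint groups, adding
blocks to each group until the product of their maxima first exceeds
$M^{0.995}$. Each such product is at most $M$, and $H^{8/5}\ge M^{2k}$, so there
are enough blocks. This factors $X_\cB$ as $X_1\cdots X_{2k}U$, where $U$ comes
from the unused blocks. The factors are independent, coprime, and
$\gamma$-spread. By condition 3 in the definition of a $\gamma$-system,
\[M^{0.99}\le X_i\le M,\qquad N/(2R^2)\le U\le N/R^{1.99}.\]

Let $u$ be a value of $U$ with $\gcd(u,q)<R^{1/2}$, and let $1\le n\le R^{2/3}$.
Then
\[|nu\beta|\le R^{2/3-1.99}H/q\le1/(2q).\]
If $q$ does not divide $nu$, then $\norm{nu\theta}\ge1/(2q)\ge1/(2H)\ge
R^{-4/3}$. If $q$ divides $nu$, then $n\ge qR^{-1/2}$. In this case
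$q\le R^{7/6}<H$, so $H=Nq|\beta|$ and
\[\norm{nu\theta}=|nu\beta|\ge H/(2R^{5/2})\ge R^{-4/3}.\]
Thus Theorem \ref{th:weyl} applies to $u\theta$. Together with \eqref{eq:gcd},
it gives
\[|\widehat{X_\cB}(\theta)|\le R^{-\delta_0}+\tau(q)R^{-\gamma/2}\le H^{-\delta},
\qquad\text{where }\delta=\min\{\delta_0,\gamma\}/4.\]

2. Let $h=\lceil3/\delta\rceil$. The set of $\theta\in\R/\Z$ with
$H(\theta)\le t$ has measure at most $2t^2/N$. By part 1,
\[\int_{H(\theta)>T}|\widehat{X_\cB}(\theta)|^h\,d\theta
\le\sum_{j\ge0}\frac{2(2^{j+1}T)^2}{N}(2^jT)^{-3}=\frac{16}{TN}.\]
Since $p(n)=\int_0^1\widehat{X_\cB}(\theta)^he(-n\theta)\,d\theta$, we get
$p(n)\le(2T^2+16/T)/N\le3T^2/N$.

3. If $H(\theta)\le T$, then $\theta=r/q+\beta$ with $q\le T$ and
$|\beta|\le T/N$. As $q$ divides $n-n'$, we have
$|e(-n\theta)-e(-n'\theta)|\le2\pi/T^3$. Therefore
\[|p(n)-p(n')|\le\frac{2T^2}{N}\cdot\frac{2\pi}{T^3}+\frac{32}{TN}
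\le\frac{45}{TN}.\qedhere\]
\end{proof}

\section{Appendix -- Zeta-Dimension and Additive Bases}

We first show that graded systems can be found at every scale.

\begin{lemma}\label{lm:select}
Let $\epsilon\in(0,1)$, let $2\le x_2\le z$ be integers, and let
$T\ge x_2^{1/\epsilon}$ and $L=2^{z+1}$. Suppose that a $\gamma$-system has at
least $(8/\epsilon)\log y$ blocks in $[1,y]$ for every $y\ge x_2$. Then, for
every real $x$ that is large in terms of $z$, it has an $(\epsilon,T)$-graded
finite subsystem $\cB$ that includes all blocks in $[1,z]$ and satisfies
$x/L\le N_\cB\le x$.
\end{lemma}

\begin{proof}
Order the blocks by their maxima. Color those in $[1,z]$ red, and color the rest
alternately red and blue, starting with red. For $y\ge x_2$, at least half of
the blocks in $[1,y]$ are red, so their maxima have product at least
$y^{4/\epsilon}$. For $y\ge z$, at least $\log y-z$ blue blocks lie in $[1,y]$,
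so their maxima have product at least $2^{-z}y$.

Select red blocks in order until the product $N_1$ of their maxima first reaches
$x^{4/5}$. For large $x$, this selects every block in $[1,z]$ and only blocks in
$[1,x^{1/5}]$. Hence $N_1\le x$.

Let $y_1<y_2<\cdots$ be the maxima of the blue blocks. Taking $y=y_{i+1}-1$
above gives $y_{i+1}\le Ly_1\cdots y_i$ for all $i\ge0$. By induction on $i$,
consecutive subproducts of $y_1,\dots,y_i$, listed in increasing order from $1$,
have ratio at most $L$. So we can add blue blocks to obtain a subsystem $\cB$
with $x/L\le N_\cB\le x$.

Let $T\le H\le\sqrt{N_\cB}$. If all selected red blocks lie in $[1,H^\epsilon]$,
they contribute $N_1\ge x^{4/5}\ge H^{8/5}$ to the product in the definition of
a graded system. Otherwise all red blocks in $[1,H^\epsilon]$ are selected, and
they contribute at least $H^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
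Take $\epsilon$, $h$, and $T_0$ from Theorem \ref{th:graded} with
$\gamma=\alpha/16$. The systems of Lemma \ref{lm:blocks} are $\gamma$-systems.
For each finite subsystem $\cB$, all values of $X_\cB$ lie in $A$. So part 2 of
Theorem \ref{th:graded} gives
\begin{equation}\label{eq:many}
|\Sigma_hA\cap[1,hN_\cB]|\ge N_\cB/(3T^2)
\end{equation}
whenever $\cB$ is $(\epsilon,T)$-graded for an integer $T\ge T_0$.

1. Apply Lemma \ref{lm:blocks} with any $K\ge1$. There are arbitrarily large $x$
with $|A_{[1,x]}|\ge x^\alpha$. For such an $x$, let $\cB$ consist of all blocks
in $[1,2x]$. Then $N_\cB\ge(2x)^K$, and $\cB$ is $(\epsilon,T)$-graded for
$T=\lceil(2x)^{1/\epsilon}\rceil$. By \eqref{eq:many},
$\Dimz(\Sigma_hA)\ge1-2/(\epsilon K)$. Now let $K\to\infty$.

2. Suppose that $|A_{[1,x]}|\ge x^\alpha$ for all $x\ge x_0$. Lemma
\ref{lm:blocks} with $K=8/\epsilon$ gives a system that satisfies the hypothesis
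of Lemma \ref{lm:select} with $x_2=\lceil2\max\{1,x_0,x_1\}\rceil$. Take $z=x_2$
and $T=\max\{T_0,\lceil x_2^{1/\epsilon}\rceil\}$. By \eqref{eq:many},
\begin{equation}\label{eq:dense}
|\Sigma_hA\cap[1,hx]|\ge x/(3LT^2)
\end{equation}
for all large $x$. Here $L$, $T$, and the threshold for $x$ depend only on
$\alpha$ and $x_0$.

3. Keep the system and the number $x_2$ from part 2. Now choose an integer
$T>\max\{T_0,x_2^{1/\epsilon},360h\}$, and let $Q=T!$ and $\eta=T^{-4}$.

{\em Thinning the blocks.} A block $B$ has at least $(\max B)^{2\gamma}$
elements, and at most $Q$ of them share a factor with $Q$. Choose an integer
$z\ge x_2$ so large that each block with $\max B>z$ has at least
$(\max B)^\gamma$ elements in a single residue class coprime to $Q$, and that
the ratios $\max B/\min B$ of these blocks have product at most $1+\eta/(8h)$.
Replace each of these blocks by its part in that class. The result is a
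$\gamma$-system to which Lemma \ref{lm:select} applies with the same $x_2$ and
with the new $z$, $T$, and $L=2^{z+1}$.

{\em A progression at each scale.} Let $\cB_0$ consist of the blocks in $[1,z]$.
Let $N_0=N_{\cB_0}$, and let $S_0$ be a sum of $h$ independent copies of
$X_{\cB_0}$. Cut $(0,hN_0]$ into $8h/\eta$ equal intervals, and cut each of
these into residue classes modulo $Q$. This gives a value $s$ of $S_0$ with
\begin{equation}\label{eq:cell}
\Pr[S_0\equiv s\ (\mathrm{mod}\ Q)\text{ and }|S_0-s|\le\eta N_0/8]
\ge\eta/(8hQ).
\end{equation}

Let $\cB$ be any subsystem given by Lemma \ref{lm:select}. Write
$N=N_\cB=N_0N'$ and $X_\cB=X_{\cB_0}X'$. The values of $X'$ are elements of $A$
in $[(1-\eta/(8h))N',N']$, and they lie in a single class $c$ coprime to $Q$. So
a sum $S$ of $h$ independent copies of $X_\cB$ can be coupled with $S_0$ in such
a way that $S\equiv cS_0\pmod Q$ and $|S-N'S_0|\le\eta N/8$. On the event in
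\eqref{eq:cell}, $S$ lies in
\[P_\cB=\{m\in\Z\mid m\equiv cs\ (\mathrm{mod}\ Q),\ |m-sN'|\le\eta N/4\}.\]
For large $N$ we have $|P_\cB|\le\eta N/Q$, so some $m\in P_\cB$ has
$p(m)\ge1/(8hN)>45/(TN)$. By part 3 of Theorem \ref{th:graded}, $p$ is positive
throughout $P_\cB$. Thus $P_\cB\subseteq\Sigma_hA$.

{\em Joining the progressions.} Since $A$ is closed under multiplication, its
elements coprime to $Q$ map onto a subgroup $G$ of $\Z_Q^\times$. Taking powers
of two elements of a large block, we find coprime $u,v\in A$, both greater than
$1$ and congruent to $1$ modulo $Q$. As $\log u/\log v$ is irrational, the ratio
of consecutive elements of $\{u^iv^j\mid i,j\ge0\}$ tends to $1$. Hence there is
a $Y$ such that, for all $c\in G$ and all real $t\ge Y$, some $a\in A$ satisfies
\begin{equation}\label{eq:adjust}
ac\equiv1\pmod Q,\qquad1\le t/a\le1+\eta/(4h).
\end{equation}
Let $D$ be the product of all elements of $A_{[1,LY]}$ that are coprime to $Q$.

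Let $n$ be a large multiple of $D$ with $n\equiv s\pmod Q$. These $n$ form an
infinite arithmetic progression. Apply Lemma \ref{lm:select} with $x=nN_0/(sY)$
to obtain $\cB$, $N'$, and $c\in G$. Then $t=n/(sN')$ lies in $[Y,LY]$. Choose
$a$ as in \eqref{eq:adjust}. It divides $n$, and
\[n/a\equiv cs\pmod Q,\qquad0\le n/a-sN'\le\eta sN'/(4h)\le\eta N/4.\]
So $n/a\in P_\cB\subseteq\Sigma_hA$. Multiplying each summand by $a$ shows that
$n\in\Sigma_hA$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:basis}]
Necessity is in Observation \ref{ob:count}. Conversely, suppose that
$|A_{[1,x]}|\ge x^\alpha$ for all $x\ge x_0$, where we may assume that
$0<\alpha<1$. Let $F=\{1\}\cup\Sigma_hA$. The estimate \eqref{eq:dense} was
derived from this hypothesis alone. It gives a $\sigma>0$, depending only on
$\alpha$ and $x_0$, such that $|F_{[1,n]}|\ge\sigma n$ for every $n\in\Z^+$.
Schnirelmann's theorem \cite{Khin} states that, for any such set $F$, every
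positive integer is a sum of at most $g$ elements of $F$, where $g$ depends only
on $\sigma$. Every positive integer is therefore a sum of at most $gh$ elements
of $A$.
\end{proof}

\end{document}
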